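# Parameter-Free Performative Risk Minimization under Unknown Sensitivity Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a non-convex performative risk over $D$-dimensional decisions when the learner knows neither how strongly nor in which directions the data distribution reacts. We give a parameter-free algorithm that adapts to every seminorm in which the distribution map is Lipschitz. Beyond a cost measured in that seminorm, it pays only an additive polynomial in $D$. For example, if the map depends on $k$ unknown coordinates, the simple regret has the optimal order $T^{-1/(k+2)}$, even though the loss may depend arbitrarily on all $D$ coordinates. With a matching lower bound, we characterize the minimax number of deployments for every convex domain and every bounded family of candidate seminorms. It is given by a fractional hitting number, up to a constant factor in accuracy, logarithmic factors, and an additive polynomial. For maps that depend on an unknown subspace, we also determine the minimax cumulative regret and the polynomial price of adapting to the dimension of the subspace.

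## 1 Introduction

A decision often changes the data by which it will be judged. Borrowers adjust to a credit rule, drivers follow a traffic forecast, and demand moves with prices. Perdomo et al. (2020) model such effects by a *distribution map*, which assigns to each decision $\theta\in\Theta\subseteq\mathbb R^D$ the distribution $\mathcal D(\theta)$ that it induces. Given a loss $f$, the learner seeks a minimizer $\theta_{\mathrm{PO}}$ of the *performative risk*
$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[f(\theta,z)].$$
The loss is known, but the map can be observed only by deploying decisions. This paper asks how many deployments are needed.

### 1.1 Existing Methods for Performative Risk Minimization

Retraining methods look for a *stable* decision, one that is best for the distribution it induces (Perdomo et al., 2020). For convex losses, a stable mixture can be found with a number of deployments nearly linear in $D$, whatever the map (Farina and Perdomo, 2026). Stable decisions can be far from optimal, however (Miller et al., 2021). Methods that reach the optimum efficiently assume a convex risk or a prescribed mechanism of response (Miller et al., 2021; Izzo et al., 2021; Kim and Perdomo, 2023).

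For general non-convex risks, Jagadeesan et al. (2022) asked whether the cost of learning can depend on the complexity of the distribution map alone. They assume that the map is $\varepsilon$-Lipschitz from the Euclidean norm to the Wasserstein distance, and that the loss is $L_z$-Lipschitz in $z$. With $L_z\varepsilon$ known, their optimization error has leading term $(L_z\varepsilon)^{d/(d+2)}T^{-1/(d+2)}$, where $d$ is a zooming dimension. Park et al. (2024) obtain simple regret bounds of this type without knowing $L_z$, $\varepsilon$, or the Rademacher complexity of the loss.

Both works fix the geometry in advance. Their exponent $d$ counts Euclidean cells, and it can equal $D$ even if the map depends on a single coordinate. The algorithms of Park et al. (2024) spend $2^D$ deployments to open one cell. Yet a population is likely to react to a few statistics of a model rather than to all its parameters (Izzo et al., 2022), and the learner seldom knows which ones. This leads to the following question.

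> *Can a learner who does not know the geometry of the distribution map find the performative optimum at a cost governed by that geometry, and what is the least possible cost?*

### 1.2 Our Contributions

Let $\|\cdot\|$ be any seminorm such that $L_z\mathcal W(\mathcal D(x),\mathcal D(y))\le\|x-y\|$, where $\mathcal W$ is the 1-Wasserstein distance. In the standard model, $L_z\varepsilon$ times the Euclidean norm qualifies, but much smaller seminorms may qualify too. Our algorithm, COOP, competes with all of them. Below, $m_0$ is the number of samples per deployment, and $\mathfrak C$ bounds the Rademacher complexity of the loss.

**Theorem 1 (Parameter-Free Guarantee, Informal).** *Suppose that $H$ balls of radius $\Delta$ in the unknown seminorm cover the search region, and that a random decision falls within $\Delta$ of $\theta_{\mathrm{PO}}$ with probability at least $1/H$. If decisions in a fixed enlargement of the region may be deployed, COOP finds an $O(\Delta)$-optimal decision with*
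$$\tilde O\Big(H+D^4+\frac{\mathfrak C^2H+D^4}{m_0\Delta^2}\Big)$$
*deployments. The constant in $O(\Delta)$ is absolute.*

On the cube $[0,1]^D$, no enlargement is needed for seminorms that are invariant under sign changes. For all such seminorms at once, $H$ can be taken to be the covering number, which is a cost that even a learner who knows the seminorm must pay.

If the map depends on $k$ unknown coordinates, the resulting rates are $T^{-1/(k+2)}$ from samples and $T^{-1/k}$ under full feedback. The same rates hold for an unknown $k$-dimensional subspace when deployments are unconstrained. No convexity, parametric form, or non-degeneracy is assumed.

The chance of landing near the optimum turns out to be the right measure in general. For a family $\mathcal F$ of seminorms, let $1/\tau(\Delta)$ be the largest mass that a single distribution on $\Theta$ can give to every $\Delta$-ball of every member of $\mathcal F$.

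**Theorem 2 (Minimax Complexity, Informal).** *For every convex body $\Theta$ and every bounded family $\mathcal F$, the minimax number of deployments in $\Theta$ needed for accuracy $\Delta$ is*
$$\tau(\Delta)\Big(1+\frac{\mathfrak C^2}{m_0\Delta^2}\Big),$$
*up to a constant factor in $\Delta$, logarithmic factors, and an additive polynomial term.*

For cumulative regret, both an unknown geometry and an unknown dimension have a polynomial price.

**Theorem 3 (Cumulative Regret, Informal).** *If the map depends on an unknown subspace of dimension $1\le k\le D-4$, the minimax cumulative regret is $\tilde\Theta(T^{(k+2)/(k+3)})$. An algorithm with regret at most $R$ on static maps has regret $\Omega(TR^{-1/(k+2)})$ in dimension $k$. For $R\ge T^{2/3}$, one algorithm attains this trade-off for all $k$ simultaneously.*

Theorem 1 is not a statement about random search. A decision close to $\theta_{\mathrm{PO}}$ in the seminorm can have a large risk, because the loss varies in directions to which the population is indifferent. Deploying it reveals the right distribution, but not which other decisions would induce that distribution.

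COOP learns this from its own mistakes. Whenever an optimistic prediction fails, it extracts a hyperplane that removes only displacements that are long in the unknown seminorm. A counting argument shows that this can happen at most $8H^{1/4}$ times, and this is why the dependence on $D$ is additive.

Our results concern deployment complexity. As in earlier work, we assume that an empirical loss can be minimized over a cell. We have not optimized the constants or the power of $D$, and we report no experiments. Our bounds do not exploit a small near-optimality dimension, but adding the output of Park et al. (2024) to our validation phase gives the better of the two guarantees, up to the validation error.

## 2 Related Work

We describe the closest results and the sources of the ideas we use.

### 2.1 Performative Prediction and Optimistic Optimization

Kehrenberg et al. (2026) survey performative prediction. Our feedback model is that of Jagadeesan et al. (2022). Choosing a candidate by minimizing a decoupled risk over a cell comes from Park et al. (2024). Their cells form a fixed partition, whereas ours are learned. Farina and Perdomo (2026) also use cutting planes, but they cut the decision space with gradients of a convex loss in order to reach stability.

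Parameter-free optimistic optimization goes back to Munos (2011), and we follow Bartlett et al. (2019) in trying several budgets and then validating. Polynomial costs of adapting to unknown smoothness in cumulative regret were established by Locatelli and Carpentier (2018) and Hadiji (2019). We use their change-of-measure scheme with a new construction. Our other lower bound combines the hidden bumps of Lipschitz bandits (Kleinberg et al., 2008) with grouped feedback as in H. Chen et al. (2024).

Fractional covering numbers characterize bandit learnability, with an exponential gap between the upper and lower bounds (F. Chen et al., 2024; Hanneke and Wang, 2025). There, the random decision must itself be near-optimal. The duality between fractional covering and packing is classical; see Artstein-Avidan and Slomka (2015).

### 2.2 Adaptation to Unknown Structure

Goldenshluger and Lepski (2009) estimate a multi-index function in white noise at the $k$-dimensional uniform rate by selecting from a parametric family of kernels. The exponent $1/(k+2)$ is therefore the one that estimation theory predicts. Our guarantee covers all seminorms, arbitrary exploration distributions, and noiseless feedback, and it involves no search over geometries.

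Query algorithms for ridge functions often assume non-degenerate gradients (Fornasier et al., 2012), as do recent single-index bandit algorithms (Dey et al., 2026). Without such a condition, uniform recovery on a ball suffers from the curse of dimensionality (Mayer et al., 2015).

Learning relevant directions from smoothed gradients appears in Hristache et al. (2001) and Diakonikolas et al. (2024). Our gradient estimator is the standard Gaussian one (Nesterov and Spokoiny, 2017). Bounding the number of failures of optimism resembles the eluder argument of Russo and Van Roy (2013). The sequences we count are convexly separated in the sense of Artstein et al. (2004), and averaging such sequences to build packings is a familiar device in entropy duality (Bourgain et al., 1989).

## 3 Preliminaries: Performative Feedback and Sensitivity Seminorms

Let $\Theta\subset\mathbb R^D$ be a convex body, that is, a compact convex set with nonempty interior. The map $\mathcal D$ is defined on a set $\Omega\supseteq\Theta$ of deployable decisions and takes values in distributions on a Polish metric space $\mathcal Z$. We write $|\cdot|$ for the Euclidean norm and $B_2$ for its unit ball. As usual, we assume measurability and that the minima we take are attained.

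**Assumption 1 (loss).** The loss $f:\Theta\times\mathcal Z\to[0,1]$ is known, and $f(\theta,\cdot)$ is $L_z$-Lipschitz for every $\theta$.

**Assumption 2 (performative feedback).** A deployment of $x\in\Omega$ returns $m_0$ independent samples from $\mathcal D(x)$. The value $m_0=\infty$ stands for full feedback, in which $\mathcal D(x)$ is revealed.

No regularity in $\theta$ is required. The *decoupled performative risk* is $\mathrm{DPR}(x,\theta)=\mathbb E_{z\sim\mathcal D(x)}f(\theta,z)$, and $\widehat{\mathrm{DPR}}$ denotes its empirical version. We let $\mathfrak C\ge1$ be any upper bound on the Rademacher complexity
$$\sup_{x\in\Omega}\ \sup_{m\ge1}\ \sqrt m\ \mathbb E\sup_{\theta\in\Theta}\Big|\frac1m\sum_{i=1}^m\epsilon_if(\theta,z_i)\Big|,$$
where the $z_i\sim\mathcal D(x)$ and the uniform signs $\epsilon_i$ are independent.

**Definition 4 (control).** A seminorm $\|\cdot\|$ *controls* the map with slack $\zeta\ge0$ if
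$$L_z\mathcal W(\mathcal D(x),\mathcal D(y))\le\|x-y\|+\zeta\qquad\text{for all }x,y\in\Omega.$$
The slack is zero unless it is mentioned. We write $\mathbb B(\theta,\Delta)=\{x:\|x-\theta\|\le\Delta\}$.

The slack accommodates Hölder maps and small discontinuities. Coupling the two distributions gives
$$|\mathrm{DPR}(x,\theta)-\mathrm{DPR}(y,\theta)|\le\|x-y\|+\zeta.\tag{1}$$

## 4 Cutting Plane-Based Parameter-Free Framework

The learner chooses an exploration distribution $\pi$ and a margin $\beta\in(0,1]$. These specify where it is willing to deploy. Proposition 9 below gives two choices that require no knowledge of the instance.

**Assumption 3 (margin).** With $S=\operatorname{conv}(\Theta\cup\operatorname{supp}\pi)$, we have $S+\beta(S-S)\subseteq\Omega$.

Section 5 removes this assumption. Given a budget $T$ and a confidence level $\delta\in(0,1)$, set
$$\ell=\lceil C_0\log(2DT/\delta)\rceil,\qquad \sigma=\frac{\beta}{D\ell^2},\qquad q=\Big\lceil\frac{D\ell^2}{\sigma^2}\Big\rceil,\qquad Q=(\ell^2+1)q,$$
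where $C_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides absolute powers of $\ell$. For an origin-symmetric convex body $K$, let $|a|_K=\max_{v\in K}\langle a,v\rangle$.

The algorithm deploys random *anchors* $x_i$ and maintains a set $K_t$ of displacements that may leave the distribution nearly unchanged. It predicts that a decision $\theta\in x_i+K_t$ will induce $\mathcal D(x_i)$, and it tries the decision with the best prediction. If the prediction fails, it shrinks $K_t$.

---

**Algorithm 1: Cutting-Plane Optimistic Optimization with Performative Feedback (COOP)**

**Input:** $T,\delta,\pi,\beta$.

1. *Exploration.* For each power of two $n\le T$, set
$$M=\lfloor8n^{1/4}\rfloor+1,\qquad r=\Big\lfloor\frac{T}{3\ell n}\Big\rfloor,\qquad r'=\Big\lfloor\frac{T}{3\ell M(Q+1)}\Big\rfloor,$$
and run Search$(n)$ if $r,r'\ge1$.
2. *Validation.* Deploy each returned decision $\lfloor T/(3\ell)\rfloor$ times, and output the one, $\theta_T$, with the least empirical risk. If no search was run, output any decision.

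**Subroutine Search$(n)$**

1. Draw $x_1,\dots,x_n$ independently from $\pi$ and deploy each $r$ times. Set $K_1=\operatorname{conv}\{\pm(\theta-x_i):\theta\in\Theta,\ i\le n\}$.
2. For $t=1,\dots,M$:
   - Let $(i_t,\theta_t)$ minimize $\widehat{\mathrm{DPR}}(x_i,\theta)$ subject to $\theta\in\Theta$ and $\theta-x_i\in K_t$. Call the minimum $u_t$. Exit the loop if no pair is feasible.
   - Deploy $\theta_t$ for $r'$ rounds, let $u_t'$ be its empirical risk, and set $V_t=u_t'-u_t$. Exit the loop if $V_t\le0$.
   - Compute $a_t=\mathrm{Cut}(K_t,x_{i_t},\theta_t)$. A *query* at $w$ deploys $w$ for $r'$ new rounds and returns $(\widehat{\mathrm{DPR}}(w,\theta_t)-u_t)/V_t$, clipped to $[0,1]$.
   - Set $K_{t+1}=\{v\in K_t:|\langle a_t,v\rangle|\le|a_t|_{K_t}/32\}$.
3. Return the $\theta_t$ with the least $u_t'$.

**Subroutine Cut$(K,x,y)$**

1. By John's theorem, pass to linear coordinates in which $D^{-1/2}B_2\subseteq K\subseteq B_2$. Let $\sigma_j=2^{-j}\sigma$.
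2. Form $\ell^2+1$ triples $(w_0,w_1,j)$. The first is $(x,y,0)$. For each of the others, independently draw $w_0$ uniformly from $\{x,y\}$, $j$ uniformly from $\{1,\dots,\ell\}$, and $\xi'\sim N(0,I)$. Set $w_1=w_0+\sqrt3\,\sigma_j\xi'$.
3. For each triple and each $i\le q$, draw $s_i$ uniformly from $[0,1]$ and $\xi_i\sim N(0,I)$. Let $Y_i$ be the answer to a query at $w_0+s_i(w_1-w_0)+\sigma_j\xi_i$. If this point lies outside $[x,y]+\beta K$, set $Y_i=0$ without querying. Form
$$\hat a=\frac1{q\sigma}\sum_{i=1}^qY_i\xi_i.$$
4. Return the linear functional $\hat a$ with the largest $|\hat a|_K$.

---

There are at most $\ell$ values of $n$, so COOP makes at most $T$ deployments. By Assumption 3, all of them lie in $\Omega$. Each $K_t$ is a symmetric convex body because $K_{t+1}\supseteq K_t/32$. The algorithm does not use the seminorm, $\zeta$, $L_z$, $\mathfrak C$, or a target accuracy.

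**Definition 5 (admissible size).** Fix a seminorm and a comparator $\theta^\star\in\Theta$. A number $H\ge1$ is *admissible at scale* $\Delta\ge0$ if

1. $\pi(\mathbb B(\theta^\star,\Delta))\ge1/H$, and
2. some convex set $\mathcal X\supseteq\Theta$ with $\pi(\mathcal X)\ge1-e^{-\ell}$ is covered by at most $H$ balls $\mathbb B(\cdot,\Delta)$.

The analysis rests on two lemmas. The first turns a failed prediction into a valid hyperplane, even if the function changes on a scale far finer than $K$.

**Lemma 6.** *Let $1/\sigma\le T$, let $K$ be a symmetric convex body with $y-x\in K$, and let $U=[x,y]+\beta K$. Suppose that a query at $w\in U$ returns an independent $[0,1]$-valued variable with mean $h(w)$. Suppose also that, for some seminorm $\|\cdot\|_\circ$,*

- *(a) $h(y)-h(x)\ge3/4$;*
- *(b) $|h(w)-h(w')|\le\|w-w'\|_\circ+\sigma/2000$ for all $w,w'\in U$;*
- *(c) $\|v\|_\circ\le2^\ell$ for all $v\in K$.*

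*Then, with probability at least $1-e^{-\ell/20}$, the output of Cut satisfies*
$$|\hat a|_K\ge\tfrac18\qquad\text{and}\qquad|\langle\hat a,v\rangle|\le\|v\|_\circ+\tfrac1{512}\quad\text{for all }v\in K.$$

The second says that the number of valid cuts is far below the covering number.

**Lemma 7.** *Let $\mathcal X$ be covered by at most $H$ balls $\mathbb B(\cdot,\Delta)$, and let $K_1\subseteq\mathcal X-\mathcal X$ be a symmetric convex body. Let $K_2,\dots,K_{M+1}$ be obtained as in Search from nonzero vectors $a_1,\dots,a_M$. If $K_1\cap\mathbb B(0,2\Delta)\subseteq K_{M+1}$, then $M\le8H^{1/4}$.*

Together they give our main upper bound.

**Theorem 8.** *Let Assumptions 1–3 hold, and put $A=D^4/\beta^3$. Take any seminorm that controls the map with slack $\zeta$, any $\theta^\star\in\Theta$, and any $H$ admissible at scale $\Delta$. If $T\ge\ell^{11}(H+A)$, then with probability at least $1-\delta$,*
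$$\mathrm{PR}(\theta_T)-\mathrm{PR}(\theta^\star)\le C\left(\Delta+\frac{D\ell^2}{\beta}\,\zeta+\ell^6\sqrt{\frac{\mathfrak C^2H+A}{m_0T}}\right),$$
*where $C$ is an absolute constant. The last term vanishes under full feedback.*

In two standard setups, a fixed choice of $\pi$ makes the first condition of Definition 5 follow from the second. Let $N(\Delta)$ be the least number of balls $\mathbb B(\cdot,\Delta)$ that cover $\Theta$.

**Proposition 9.** *In each case below, Theorem 8 applies with $\beta=1$ and every $\theta^\star\in\Theta$.*

- *(a) Let $\Omega=\Theta=[0,1]^D$, let $\pi$ be uniform, and clip every requested deployment coordinatewise to the cube. For every controlling seminorm that is invariant under sign changes of coordinates, $H=N(\Delta)$ is admissible at scale $2\Delta$.*
- *(b) Let $\Omega=\mathbb R^D$, $\Theta=B_2$, and $\pi=N(0,I)$. For every controlling seminorm, if $N$ balls of radius $\Delta$ cover a convex set $\mathcal X\supseteq\Theta$ with $\pi(\mathcal X)\ge1-e^{-\ell}$, then $H=2N$ is admissible at scale $\Delta$.*

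**Corollary 10.** *Suppose that $\mathcal W(\mathcal D(x),\mathcal D(y))\le\varepsilon|P(x-y)|$ for an unknown projection $P$ of unknown rank $k\ge1$. In setup (a), let $P$ be a coordinate projection. In setup (b), let it be any orthogonal projection. Put $\bar\nu=\sqrt k\,L_z\varepsilon$. If $T\ge4\ell^{11}D^4$, then with probability at least $1-\delta$,*
$$\mathrm{PR}(\theta_T)-\mathrm{PR}(\theta_{\mathrm{PO}})=\tilde O\left(\bar\nu\,T^{-\frac1k}+\bar\nu^{\frac k{k+2}}\Big(\frac{\mathfrak C^2}{m_0T}\Big)^{\frac1{k+2}}+\frac{\mathfrak C+D^2}{\sqrt{m_0T}}\right).$$

The Hölder condition of Park et al. (2024) is covered by the slack. For $\alpha<1$ and any $\rho>0$, we have $t^\alpha\le\rho^{\alpha-1}t+\rho^\alpha$. Hence a bound $\varepsilon|P(x-y)|^\alpha$ yields the same exponents with $k/\alpha$ in place of $k$, at the cost of a factor $\tilde O(D)$. The proofs for this section are in Appendix A.

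## 5 Minimax Deployment Complexity

We now confine all deployments to an arbitrary convex body, so $\Omega=\Theta$. The learner's prior knowledge is a nonempty family $\mathcal F$ of seminorms, one of which controls the map. We assume that
$$\nu=\sup\{\|\theta-\theta'\|:\theta,\theta'\in\Theta,\ \|\cdot\|\in\mathcal F\}<\infty.$$

**Definition 11 (fractional hitting number).** With $\pi$ ranging over probability measures on $\Theta$, let
$$\tau(\Delta)=\inf_\pi\ \sup_{\|\cdot\|\in\mathcal F,\ \theta\in\Theta}\ \frac1{\pi(\mathbb B(\theta,\Delta))}.$$

Consider all instances that satisfy Assumptions 1 and 2, have Rademacher complexity at most $\mathfrak C$, and are controlled by a member of $\mathcal F$. Let $T^*(\Delta)$ be the least budget with which some algorithm returns a $\Delta$-optimal decision with probability at least $3/4$ on each such instance. The algorithm may depend on $\mathcal F$, $\Delta$, and $\mathfrak C$.

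**Theorem 12.** *There is an absolute constant $c>0$ with the following property. If $0<\Delta\le1/4$, $\mathfrak C\ge4$, and $\tau(4\Delta)\ge24$, then*
$$c\,\tau(4\Delta)\ \le\ \frac{T^*(\Delta)}{1+\mathfrak C^2/(m_0\Delta^2)}\ \le\ \tilde O\Big(\tau(c\Delta)+D^7(1+\nu/\Delta)^3\Big).$$

The upper bound runs COOP with a distribution $\pi$ that is nearly optimal in Definition 11. The proof is in Appendix B. Two special cases show what the theorem contains.

First, let $\mathcal F$ consist of one known seminorm. Then $\tau(\Delta)\ge N(2\Delta)$, as shown in Appendix B.1. Thus, in setup (a), COOP matches the best algorithm that knows the seminorm, up to a constant factor in accuracy, logarithms, and the additive $D^4$ terms. This includes the dependence on $\mathfrak C$ and $m_0$.

Second, let $\Theta=B_2$ and $\mathcal F=\{|\langle u,\cdot\rangle|:|u|=1\}$. For a uniformly random unit vector $u$ and any $x\in B_2$, we have $\mathbb P(\langle u,x\rangle\ge1/2)\le e^{-D/8}$. Taking $\theta=u$ gives $\tau(1/2)\ge e^{D/8}$. Exploring outside the ball, as in setup (b), is therefore necessary for a polynomial bound even when $k=1$.

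## 6 Cumulative Regret

Finally, we consider $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}(\mathrm{PR}(x_t)-\mathrm{PR}(\theta_{\mathrm{PO}}))$, where $x_t$ now denotes the $t$-th deployment. We work in setup (b) with $m_0=1$ and $\mathfrak C=1$. The loss is defined on all of $\mathbb R^D$ with values in $[0,1]$, and $B_2$ contains a global minimizer of $\mathrm{PR}$.

Let $\mathcal M_k$ be the class of such instances controlled by $|P\,\cdot|$ for some orthogonal projection $P$ of rank $k$. These classes increase with $k$, and $\mathcal M_0$ consists of the static maps.

**Theorem 13.** *Let $1\le R\le T$.*

- *(a) Run COOP with budget $\lfloor R\rfloor$ and $\delta=1/(2T)$, and then keep deploying its output. Simultaneously for all $k$, the regret on $\mathcal M_k$ is*
$$\tilde O\big(R+\sqrt k\,TR^{-1/(k+2)}+D^2TR^{-1/2}\big).$$
- *(b) Let $1\le k\le D-4$. Any algorithm with regret at most $R$ throughout $\mathcal M_0$ has regret at least $cTR^{-1/(k+2)}$ on some instance in $\mathcal M_k$, where $c>0$ is absolute.*

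Since $\mathcal M_0\subseteq\mathcal M_k$, for fixed $D$ and $1\le k\le D-4$ the minimax regret on $\mathcal M_k$ is $\tilde\Theta(T^{(k+2)/(k+3)})$. In a known $k$-dimensional geometry, the rate of Jagadeesan et al. (2022) is $T^{(k+1)/(k+2)}$, so not knowing the subspace costs one dimension.

Part (b) also shows that no algorithm attains the minimax rate for two different values of $k$ in this range. The simultaneous guarantee of Corollary 10 therefore has no counterpart for cumulative regret. The proof is in Appendix C.

## Appendix A. Regret Analysis of COOP

We repeatedly use that $\ell$ exceeds any required absolute constant, which is ensured by the choice of $C_0$.

### A.1 Proof of Lemma 6

The statement is invariant under linear changes of coordinates, so assume $D^{-1/2}B_2\subseteq K\subseteq B_2$. Then every vector $w$ lies in $\sqrt D\,|w|K$. Set $h=0$ outside $U$, and define on $\mathbb R^D$
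$$\bar h(w)=\min\Big\{1,\ \inf_{w'\in U}\big(h(w')+\|w-w'\|_\circ\big)\Big\},\qquad g_j(w)=\mathbb E\,\bar h(w+\sigma_j\xi),$$
where $\xi\sim N(0,I)$. These functions take values in $[0,1]$ and are 1-Lipschitz for $\|\cdot\|_\circ$. By (b), $h-\sigma/2000\le\bar h\le h$ on $U$.

Gaussian concentration gives $\mathbb P(|\xi|>\sqrt{D\ell})\le e^{-\ell/4}$. Except with probability $\ell^2e^{-\ell/4}$, every vector $\xi'$ drawn in Step 2 therefore satisfies $|\xi'|\le\sqrt{D\ell}$. We work on this event.

*The target of each estimate.* Fix a triple, and let $W=w_0+s(w_1-w_0)+\sigma_j\xi$ with $s$ uniform on $[0,1]$. Since $\nabla g_j(w)=\sigma_j^{-1}\mathbb E[\bar h(w+\sigma_j\xi)\xi]$, we have
$$a:=\frac1\sigma\mathbb E[\bar h(W)\xi]=2^{-j}\int_0^1\nabla g_j\big(w_0+s(w_1-w_0)\big)\,ds.$$
Consequently,
$$|\langle a,v\rangle|\le\|v\|_\circ\ \text{ for all }v,\qquad\langle a,2^j(w_1-w_0)\rangle=g_j(w_1)-g_j(w_0).\tag{2}$$

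*Accuracy.* If $|\xi|\le\sqrt{D\ell}$, then $W$ is within Euclidean distance $3\sigma\sqrt{D\ell}\le\beta/\sqrt D$ of $[x,y]$, so $W\in U$. Applying Cauchy–Schwarz in each unit direction gives
$$|\mathbb E\hat a-a|\le\frac1\sigma\sqrt{\mathbb E\big(h(W)-\bar h(W)\big)^2}\le\frac1{2000}+\frac{e^{-\ell/8}}\sigma\le\frac2{2000},$$
where the last step uses $1/\sigma\le T$.

Given the triple, the vectors $Y_i\xi_i$ are i.i.d. They are sub-Gaussian with an absolute constant, because $|\langle Y_i\xi_i,u\rangle|\le|\langle\xi_i,u\rangle|$. A union bound over a $1/2$-net of the sphere shows that, with probability at least $1-e^{-\ell}$,
$$|\hat a-\mathbb E\hat a|\le\frac{C_1}{\sigma}\sqrt{\frac{D+\ell}{q}}\le C_1\sqrt{2/\ell}\le\frac1{2000},$$
where $C_1$ is absolute. Thus, except with probability $(\ell^2+1)e^{-\ell}$, every triple has $|\hat a-a|_K\le|\hat a-a|\le1/512$. With (2), this proves the second conclusion of the lemma. For the first, it suffices to find one triple with $|a|_K\ge1/4$.

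*Some target is large.* If $g_0(y)-g_0(x)\ge1/4$, the first triple works by (2), since $y-x\in K$. Suppose instead that $g_0(y)-g_0(x)<1/4$. By (c),
$$|g_\ell-\bar h|\le\sigma_\ell\,\mathbb E\|\xi\|_\circ\le\sigma\sqrt D\,\mathbb E|\xi|\le\ell^{-2}.$$
Together with (a), this gives $g_\ell(y)-g_\ell(x)\ge1/2$. Telescoping over the levels yields
$$\sum_{w_0\in\{x,y\}}\ \sum_{j=1}^\ell|g_{j-1}(w_0)-g_j(w_0)|\ge\tfrac14.$$

Because $\sigma_{j-1}^2=\sigma_j^2+3\sigma_j^2$, we have $g_{j-1}(w_0)=\mathbb E\,g_j(w_0+\sqrt3\sigma_j\xi')$. For an unconditioned random triple, the variable $Z=|g_j(w_1)-g_j(w_0)|\in[0,1]$ therefore has mean at least $1/(8\ell)$. Hence $Z\ge1/(16\ell)$ with probability at least $1/(16\ell)$.

Except with probability $e^{-\ell/16}$, this happens for one of the $\ell^2$ random triples. For that triple, (2) gives
$$\frac1{16\ell}\le\sqrt3\,\sigma|\langle a,\xi'\rangle|\le\sqrt3\,\sigma D\sqrt\ell\,|a|_K\le\sqrt3\,\ell^{-3/2}|a|_K.$$
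So $|a|_K\ge\sqrt\ell/28\ge1/4$. The three failure probabilities sum to at most $e^{-\ell/20}$. ∎

### A.2 Proof of Lemma 7

We may assume $M\ge8$. Rescale each $a_t$ so that $|a_t|_{K_t}=32$, and choose $v_t\in K_t$ with $\langle a_t,v_t\rangle=32$. For $s>t$, we have $v_s\in K_{t+1}$ and hence $|\langle a_t,v_s\rangle|\le1$. For each set $I\subseteq\{1,\dots,M\}$ of size 8, define
$$v_I=\frac1{16}\sum_{s\in I}v_s\ \in\ \tfrac12K_1\ \subseteq\ \tfrac12(\mathcal X-\mathcal X).$$

Let $I\ne I'$, and let $t$ be the smallest index in their symmetric difference. That difference contains at most 15 other indices, all larger than $t$. Therefore
$$|\langle a_t,v_I-v_{I'}\rangle|\ge\frac{32-15}{16}>1.$$
So $v_I-v_{I'}$ lies in $K_1$ but not in $K_{M+1}$. By hypothesis, $\|v_I-v_{I'}\|>2\Delta$.

If balls $\mathbb B_1,\mathbb B_2,\dots$ cover $\mathcal X$, then the sets $\frac12(\mathbb B_i-\mathbb B_{i'})$ cover $\frac12(\mathcal X-\mathcal X)$. There are at most $H^2$ of these sets. Each has diameter at most $2\Delta$, so it contains $v_I$ for at most one $I$. Thus $(M/8)^8\le\binom M8\le H^2$. ∎

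### A.3 Proof of Theorem 8

*Budget.* Consider the search whose $n$ satisfies $\ell H\le n<2\ell H$. We have $Q+1\le3D^3\ell^8\beta^{-2}$ and $M\le9(2\ell H)^{1/4}$, so
$$M(Q+1)\le\ell^9H^{1/4}A^{3/4}\le\ell^9(H+A).$$
By the condition on $T$, this search is run, with $r\ge T/(12\ell^2H)$ and $r'\ge T/(6\ell^{10}(H+A))$. It follows that
$$\eta:=\max\left\{\frac{2\mathfrak C+\sqrt\ell}{\sqrt{rm_0}},\ \sqrt{\frac\ell{r'm_0}}\right\}\le\ell^6\sqrt{\frac{\mathfrak C^2H+A}{m_0T}}.$$

*Clean event.* We require the following of this search and of the validation phase.

1. All anchors lie in $\mathcal X$, and some anchor $x_{i^\star}$ lies in $\mathbb B(\theta^\star,\Delta)$.
2. $|\widehat{\mathrm{DPR}}(x_i,\theta)-\mathrm{DPR}(x_i,\theta)|\le\eta$ for all $i$ and all $\theta\in\Theta$.
3. Every $u_t'$ and every validation estimate is within $\eta$ of the corresponding true risk.
4. Every call of Cut that meets the hypotheses of Lemma 6 with $\|\cdot\|_\circ=\|\cdot\|/V_t$ satisfies its conclusions.

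Item 1 fails with probability at most $(n+1)e^{-\ell}$, by admissibility. Item 2 fails with probability at most $ne^{-\ell}$, by symmetrization and the bounded differences inequality. Items 3 and 4 concern fresh samples, so Hoeffding's inequality and Lemma 6 apply conditionally on the past. The total failure probability is at most $6Te^{-\ell/20}\le\delta$.

Assume that all four items hold. Then $K_1\subseteq\mathcal X-\mathcal X$. A segment in the convex set $\mathcal X$ is covered by at most $H$ intervals of seminorm length $2\Delta$. Hence
$$\|v\|\le2H\Delta\qquad\text{for all }v\in K_1.\tag{3}$$

*A large error produces a valid cut.* Let $V^\star=\max\{1024\Delta,\ 2000\zeta/\sigma,\ 16\eta\}$. Call $K_t$ *valid* if it contains $K_1\cap\mathbb B(0,2\Delta)$. The set $K_1$ is valid. Whenever $K_t$ is valid, the pair $(i^\star,\theta^\star)$ is feasible, so (1) gives
$$u_t\le\mathrm{PR}(\theta^\star)+\Delta+\zeta+\eta.\tag{4}$$

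Suppose that $K_t$ is valid and $V_t>V^\star$. Let $h$ be the mean answer to a query. We check the hypotheses of Lemma 6 with $\|\cdot\|_\circ=\|\cdot\|/V_t$.

For (a), the empirical mean in a query has expected absolute error at most $\eta$. By items 2 and 3, $h(x_{i_t})\le2\eta/V_t$ and $1-h(\theta_t)\le2\eta/V_t$. Hence $h(\theta_t)-h(x_{i_t})\ge3/4$.

For (b), draw the samples at $w$ and $w'$ as independent pairs from an optimal coupling of $\mathcal D(w)$ and $\mathcal D(w')$. Since clipping is 1-Lipschitz,
$$|h(w)-h(w')|\le\frac{\|w-w'\|+\zeta}{V_t}\le\|w-w'\|_\circ+\frac\sigma{2000}.$$
Under full feedback, this follows directly from (1).

For (c), inequality (3) gives $\|v\|_\circ\le H\le T\le2^\ell$ on $K_t$. Finally, $1/\sigma\le T$ by the condition on $T$.

By item 4, $|a_t|_{K_t}\ge1/8$, and every $v\in K_t$ with $\|v\|\le2\Delta$ satisfies
$$|\langle a_t,v\rangle|\le\frac{2\Delta}{V_t}+\frac1{512}\le\frac1{256}\le\frac{|a_t|_{K_t}}{32}.$$
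Thus $a_t\ne0$ and $K_{t+1}$ is valid.

*Conclusion.* As long as $V_t>V^\star$, the loop does not exit early and the sets remain valid. If this lasted for all $M$ rounds, Lemma 7 would give $M\le8H^{1/4}$, contradicting $M>8n^{1/4}$. So some round $t$ has a valid $K_t$ and $V_t\le V^\star$.

The decision returned by this search has risk at most $u_t'+\eta=u_t+V_t+\eta$, and validation loses at most $2\eta$. By (4),
$$\mathrm{PR}(\theta_T)\le\mathrm{PR}(\theta^\star)+\Delta+\zeta+V^\star+4\eta.$$
Substituting the values of $V^\star$, $\sigma$, and $\eta$ proves the theorem. ∎

### A.4 Proofs of Proposition 9 and Corollary 10

We use Anderson's (1955) inequality: if $\pi$ has a log-concave density symmetric about a point $o$, and $E$ is an origin-symmetric convex set, then $\pi(x+E)\le\pi(o+E)$ for all $x$. In particular, if $N$ balls of radius $\Delta$ cover $\mathcal X$, then
$$\pi(\mathbb B(o,\Delta))\ge\pi(\mathcal X)/N.\tag{5}$$

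**Proof of Proposition 9.** (a) By convexity, a sign-invariant seminorm is nondecreasing in the absolute value of each coordinate. Clipping does not increase coordinatewise distances. Hence the map extended to $\mathbb R^D$ by clipping is controlled by the same seminorm with the same slack, and it has the same Rademacher complexity.

Let $X$ be uniform on the cube. For $t\in[0,1]$,
$$\mathbb P(|X_i-\theta_i^\star|\le t)\ge t=\mathbb P(2|X_i-\tfrac12|\le t).$$
Let $o$ be the center of the cube. Independence of the coordinates, monotonicity, and (5) give
$$\pi(\mathbb B(\theta^\star,2\Delta))\ge\pi(\mathbb B(o,\Delta))\ge1/N(\Delta).$$
The second condition of Definition 5 holds with $\mathcal X=\Theta$.

(b) Let $E=\mathbb B(0,\Delta)$. By the symmetry of $E$ and (5),
$$\pi(\theta^\star+E)=e^{-|\theta^\star|^2/2}\int_E\cosh\langle\theta^\star,x\rangle\,d\pi(x)\ge\frac{e^{-1/2}(1-e^{-\ell})}N\ge\frac1{2N}.\qquad∎$$

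**Proof of Corollary 10.** Use the seminorm $L_z\varepsilon|P\,\cdot|$, and fix a real number $N\ge1$.

In setup (a), a grid with $\lceil N^{1/k}/2\rceil^k\le N$ cells covers the cube at radius $\bar\nu N^{-1/k}$.

In setup (b), take $\mathcal X=\{x:|Px|\le\rho\}$ with $\rho=\sqrt k+\sqrt{2\ell}$. This set contains $B_2$ and has Gaussian measure at least $1-e^{-\ell}$. At radius $4L_z\varepsilon\rho N^{-1/k}$, it is covered by one ball if $N<2^k$, and by $(1+N^{1/k}/2)^k\le N$ balls otherwise.

In both setups, $H=2N$ is thus admissible at a scale $\tilde O(\bar\nu N^{-1/k})$. For $1\le N\le T/(4\ell^{11})$, Theorem 8 bounds the error by
$$\tilde O\Big(\bar\nu N^{-1/k}+\mathfrak C\sqrt{N/(m_0T)}+D^2/\sqrt{m_0T}\Big).$$
Choose $N$ as the point of this interval nearest to $(\bar\nu^2m_0T/\mathfrak C^2)^{k/(k+2)}$, or as its right endpoint under full feedback. ∎

## Appendix B. Proof of Theorem 12

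### B.1 Upper Bound

Fix a member of $\mathcal F$ and a radius $s>0$. Take a maximal subset of $\Theta$ whose points are pairwise more than $2s$ apart. Its balls of radius $s$ are disjoint, and its balls of radius $2s$ cover $\Theta$. Therefore $N(2s)\le\tau(s)$.

Put $s=c\Delta$. Choose $\pi$ on $\Theta$ that gives mass at least $1/(2\tau(s))$ to every ball of radius $s$ in Definition 11. Then $H=2\tau(s)$ is admissible at scale $2s$ for every member of $\mathcal F$ and every comparator.

To create a margin, place the centroid of $\Theta$ at the origin. The Minkowski–Radon inequality gives $-\Theta\subseteq D\Theta$. Let $b=\min\{1,s/\nu\}$ and $\beta=b/(D+1)$. Then
$$\Theta+\beta(\Theta-\Theta)\subseteq(1+b)\Theta.$$

Run COOP with $\delta=1/4$ on the map $x\mapsto\mathcal D(x/(1+b))$, defined on $(1+b)\Theta$. This uses only deployments in $\Theta$. The new map is controlled by the same seminorm, and by (1) its performative risk differs from $\mathrm{PR}$ on $\Theta$ by at most $b\nu\le s$. Moreover, $A=O(D^7(1+\nu/\Delta)^3)$.

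Apply Theorem 8 with $\theta^\star=\theta_{\mathrm{PO}}$. A budget of
$$\tilde O\Big((H+A)\big(1+\mathfrak C^2/(m_0\Delta^2)\big)\Big)$$
gives error at most $(3C+2)s$, which is at most $\Delta$ when $c$ is small enough. ∎

### B.2 Lower Bound

*A ball that is hard to hit.* For each pair $(\theta^\circ,\|\cdot\|)\in\Theta\times\mathcal F$, consider the continuous function
$$\phi(x)=\min\big\{1,\ (2-\|x-\theta^\circ\|/(2\Delta))_+\big\}.$$
It equals one on $\mathbb B=\mathbb B(\theta^\circ,2\Delta)$ and vanishes outside $\mathbb B(\theta^\circ,4\Delta)$. Hence $\max_\pi\inf_\phi\int\phi\,d\pi\le1/\tau(4\Delta)$. This bound is positive because $\nu<\infty$.

The probability measures on $\Theta$ form a weakly compact convex set. The minimax theorem therefore gives a finitely supported distribution $\mu$ on pairs such that
$$\mathbb P_\mu(x\in\mathbb B)\le\mathbb E_\mu\phi(x)\le\kappa:=\frac2{\tau(4\Delta)}\le\frac1{12}\qquad\text{for all }x\in\Theta.\tag{6}$$

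*Instances.* Let $J=\lfloor e^{\mathfrak C^2/2}/2\rfloor$, and give $\mathcal Z=\{0,1\}^J$ the Hamming metric. Fix a Borel map $\iota:\Theta\to\{1,\dots,J\}$ whose level sets are all dense, and set $f(\theta,z)=z_{\iota(\theta)}$. Then $L_z=1$. By Massart's finite class lemma, the Rademacher complexity is at most $\sqrt{2\log(2J)}\le\mathfrak C$.

In the null instance, $\mathcal D(x)$ is uniform on $\mathcal Z$ for every $x$. Given a pair and an index $i$, the alternative instance has independent fair coordinates, except that coordinate $i$ has mean $\frac12-b(x)$, where
$$b(x)=\min\big\{3\Delta/2,\ (2\Delta-\|x-\theta^\circ\|)_+\big\}.$$
This map is controlled by $\|\cdot\|$. By density of the level sets, its optimal risk is $\frac12-\frac32\Delta$. The risk outside $\mathbb B$ is $\frac12$, so every $\Delta$-optimal decision lies in $\mathbb B$.

*Reduction to few observations.* Fix an algorithm with budget $T$ that succeeds with probability at least $3/4$ on all these instances. Let $n_{\mathbb B}$ be its number of deployments in $\mathbb B$, and let $\mathbb P_0$ be the null law. Averaging over $\mu$, inequality (6) and Markov's inequality give a pair for which the event
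$$G=\{\theta_T\notin\mathbb B,\ n_{\mathbb B}\le4\kappa T\}$$
has $\mathbb P_0(G)\ge1-\kappa-\frac14\ge\frac23$. Fix this pair. On $G$, the algorithm fails under each of the $J$ alternatives.

Let $m=\lfloor4\kappa T\rfloor$. Stop the interaction just before an $(m+1)$-th deployment in $\mathbb B$, if there is one. The stopped transcript determines $G$. If $m=0$, it has the same law under the null and the alternatives, even with full feedback, which contradicts success. Hence
$$T\ge\frac1{4\kappa}=\frac{\tau(4\Delta)}8.\tag{7}$$

*The sampling term.* Suppose $m_0<\infty$. Let $\Lambda_i$ be the likelihood ratio of the stopped transcript under alternative $i$ with respect to the null. A sample $z$ observed at $x$ multiplies $\Lambda_i$ by $1+2b(x)(1-2z_i)$.

Under the null, these factors are conditionally independent across $i$ and have mean one. Thus $\mathbb E_0\Lambda_i\Lambda_{i'}=1$ for $i\ne i'$. Also, $\Lambda_i^2$ divided by the product of $1+4b(x)^2$ over the observed samples is a mean-one martingale. That product is at most $(1+9\Delta^2)^{mm_0}$. The uniform mixture $\bar{\mathbb P}$ of the alternatives therefore satisfies
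$$\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\le e^{9\Delta^2mm_0}/J.$$

If the right side were at most $1/4$, the total variation distance would be at most $1/4$. We would then have $\bar{\mathbb P}(G)\ge5/12$, again contradicting success. So $9\Delta^2mm_0\ge\log(J/4)\ge\mathfrak C^2/4$, and
$$T\ge\frac{\tau(4\Delta)\,\mathfrak C^2}{288\,m_0\Delta^2}.$$
Averaging this bound with (7) completes the proof. ∎

## Appendix C. Proof of Theorem 13

### C.1 Upper Bound

Exploration costs at most $R$, and the failure event contributes at most one. If $\lfloor R\rfloor\ge4\ell^{11}D^4$, Corollary 10 bounds the regret of each remaining round by $\tilde O(\sqrt kR^{-1/(k+2)}+D^2R^{-1/2})$. For $k=0$, apply it with $\varepsilon=0$. For smaller $R$, the term $\tilde O(D^2TR^{-1/2})$ already exceeds $T$. ∎

### C.2 Lower Bound

*Instances.* Let $\Delta=R^{-1/(k+2)}/4608$. Write $x=(x',x'',x''')\in\mathbb R^{k-1}\times\mathbb R^5\times\mathbb R^{D-k-4}$. For $z\in\{0,1\}$, define
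$$\gamma(x)=\min\{1,(|x''|-\tfrac12)_+\}+\min\{\Delta,|x''|\},\qquad f(x,z)=\frac{\gamma(x)+z}3.$$
This loss takes values in $[0,1]$, has $L_z=1/3$, and has Rademacher complexity at most one.

In the null instance, $z$ is a fair coin. The origin is optimal, and deploying $x$ costs $\gamma(x)/3$. The hypothesis therefore gives $\mathbb E_0\sum_t\gamma(x_t)\le3R$.

Draw $g$ uniformly from the ball of radius $1/2$ in $\mathbb R^{k-1}$, and independently draw $w$ uniformly from the unit sphere of $\mathbb R^5$. Let $\theta^\circ=(g,w/2,0)\in B_2$, and let $P$ project onto $\mathbb R^{k-1}\oplus\mathbb Rw$. In the alternative instance, $z$ has mean $\frac12-b(x)$, where
$$b(x)=(2\Delta-|P(x-\theta^\circ)|)_+.$$

If $b(x)>0$, then $|x''|>\frac12-2\Delta\ge\frac14$, and so $\gamma(x)\ge\Delta$. It follows that $\gamma-b\ge-\Delta$ everywhere, with equality at $\theta^\circ$. Hence the alternative belongs to $\mathcal M_k$, and each deployment with $b(x)=0$ costs at least $\Delta/3$.

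*Informative deployments are costly.* Fix $x$, and put $s=|x''|$. We claim that
$$\mathbb P_{g,w}(b(x)>0)\le48(4\Delta)^k\gamma(x).\tag{8}$$
The left side is zero unless $s\ge1/4$, so assume this. The event requires $|x'-g|<2\Delta$, which has probability at most $(4\Delta)^{k-1}$.

It also requires $|st-\frac12|<2\Delta$, where $t=\langle w,x''\rangle/s$ has density $\frac34(1-t^2)$ on $[-1,1]$. This confines $t$ to an interval of length at most $16\Delta$, on which
$$1-t\le\min\big\{1,\ 4\big((s-\tfrac12)_++2\Delta\big)\big\}\le8\gamma(x).$$
The density on that interval is at most $12\gamma(x)$. The second requirement thus has probability at most $192\Delta\gamma(x)$, and (8) follows by independence.

*Change of measure.* Let $n_b$ count the deployments with $b(x_t)>0$. By (8), some choice of $(g,w)$ satisfies
$$\mathbb E_0n_b\le144(4\Delta)^kR\le R/8\le T/8.$$
Let $\mathbb P_1$ be the law of the interaction under this alternative. A deployment at $x$ contributes at most $-\frac12\log(1-4b(x)^2)\le16\Delta^2\,\mathbf 1\{b(x)>0\}$ to the relative entropy. By the chain rule,
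$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le144(4\Delta)^{k+2}R\le\tfrac18.$$

Markov's inequality gives $\mathbb P_0(n_b\ge T/2)\le1/4$, and Pinsker's inequality then gives $\mathbb P_1(n_b<T/2)\ge1/2$. The regret under the alternative is at least
$$\frac12\cdot\frac T2\cdot\frac\Delta3=\frac{T\Delta}{12},$$
which is the claimed bound. ∎
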